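\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\Lz}{\mathcal{L}_2^0}
\newcommand{\LP}[1]{L^2_{\Pred}(0,T;#1)}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of Well-Posedness for Stochastic Differential Variational--Hemivariational Inequalities in Hilbert Spaces}
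\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Song, Zhang and Huang on existence and uniqueness of mild solutions to stochastic differential variational--hemivariational inequalities (SDVHVIs). Their proof solves the inequality pointwise by a theorem of KKM type and then obtains measurability from the Arsenin--Kunugui and Lusin--Novikov theorems. We construct the equilibrium directly in the Hilbert space of predictable processes, as a common point of a family of closed convex sets. Solvability, predictability and square integrability then follow together from an elementary matrix lemma and weak compactness. The ordinary measurable section theorem is used once, to merge null sets, and is not needed when the convex bifunction is continuous in its last variable. The argument also removes the standard-Borel hypothesis on the predictable sigma-algebra and the growth condition on the Clarke gradient.
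\end{abstract}

\noindent\textbf{Keywords:} stochastic differential variational--hemivariational inequality; monotone bifunction; Minty's method; predictable process; mild solution.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49J40, 47J20, 60H15.

\section{Introduction}

In a differential variational inequality, an evolving state determines a constrained equilibrium, which in turn acts on the state; see Pang and Stewart \cite{PS}. A finite-dimensional version driven by Brownian motion was analyzed by Zhang et al.\ \cite{ZCHL}. Motivated by thermoelastic contact, Song, Zhang and Huang \cite{SZH} added an unbounded generator and nonconvex energies. Their stochastic differential variational--hemivariational inequality (SDVHVI) is
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
 &dx=[Ax+f(t,\omega,x,u)]\,dt+g(t,\omega,x,u)\,dW(t),\qquad x(0)=x_0,\\
 &u=u(t,\omega)\in K,\\
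 &\pair{\Phi(t,\omega,x,u)-\lambda(t,\omega)}{v-u}
   +\varphi(t,\omega,u,v)-\varphi(t,\omega,u,u)\\
 &\qquad+J^\circ(\gamma u;\gamma(v-u))+F(v)-F(u)\geq0,\qquad\forall v\in K.
\end{aligned}
\right.
\end{equation}
Their main result \cite[Theorem~4.10]{SZH} gives a unique mild solution when the strong monotonicity of $\Phi$ outweighs the effects of $\varphi$ and $J$.

The difficulty is to produce, from a predictable square-integrable state $x$, an equilibrium $u$ with the same two properties. In \cite{SZH}, the only earlier proof known to us, this takes several stages. Gwinner's solvability theorem \cite{Gw}, derived from the Fan--KKM principle, gives a solution $U(t,\omega,x)$ for each parameter. The Arsenin--Kunugui theorem, applied to gap functions over weakly compact balls, shows that $U$ has a Borel graph. The Lusin--Novikov theorem then makes $U$ measurable, and a growth estimate gives integrability. The measurability stages assume that the predictable sigma-algebra is standard Borel. The familiar shortcuts by contraction, as in \cite{ZCHL} or in Han's elementary treatment of the deterministic problem \cite{Han}, require a Lipschitz operator, whereas $\Phi$ is only continuous in $u$.

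We carry out the existence argument on processes from the start. Write $\Psi(u,v)$ for the left-hand side of the inequality in \eqref{eq:system} and $\delta$ for its strong monotonicity constant. For a predictable test process $v$ and $\varepsilon>0$, the condition
\[
 \Psi(v,u)+\tfrac\delta2\norm{u-v}^2\leq\varepsilon\quad\text{almost everywhere}
\]
defines a closed convex set of predictable square-integrable processes $u$. The quadratic term makes one of these sets bounded. Any finitely many of them contain a common convex combination of the test processes, with predictable weights. Hence all of them have a common point, and this point is the equilibrium.

The deterministic ideas are classical. Solving finitely many reversed inequalities, using compactness, and returning to the original inequality along segments is Minty's method \cite{Mi1,Mi2}. It was developed for monotone bifunctions by Blum and Oettli \cite{BO}, and Lassonde \cite{La} explains why it needs no fixed point theorem. For random data, measurable solutions and integral formulations were studied by Gwinner and Raciti \cite{GR} and by Ait Mansour, Elakri and Laghdir \cite{AEL}; a space of adapted processes is already used in \cite{ZCHL}. Convex combinations with measurable weights are a basic device of random functional analysis, where Guo, Mu and Tu \cite{GMT} recently deduced a random Hartman--Stampacchia theorem from a random KKM principle. Our monotonicity estimate and the final contraction in Bielecki's weighted norm follow \cite{SZH}. We prove both in full and use no result of that paper.

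This paper makes two contributions.
\begin{enumerate}[label=(\roman*)]
\item A single intersection argument, Theorem~\ref{thm:intersection}, replaces the solvability theorem, the measurable-graph analysis and the separate growth estimate of \cite{SZH}.
\item Well-posedness is obtained without the standard-Borel hypothesis and without a growth bound on $\partial J$. The first point matters because that hypothesis, read literally, forces the noise to vanish (Remark~\ref{rem:borel}).
\end{enumerate}

Section~\ref{sec:prelim} lists the tools, and Section~\ref{sec:model} recalls the problem and its hypotheses. Section~\ref{sec:main} constructs the equilibrium process and proves the main theorem. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Fix $T>0$, separable real Hilbert spaces $H_1,H_2,H_3$, a separable real Banach space $Z$, an operator $\gamma\in\mathcal L(H_2,Z)$, and a nonempty closed convex set $K\subset H_2$. We omit subscripts on norms, write $\B(X)$ for the Borel sigma-algebra of $X$, and abbreviate $(t,\omega)$ to $e$. Semicontinuity refers to the norm topology.

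\subsection{Stochastic processes and stochastic integration}

Let $(\Omega,\mathcal F,\Pp)$ be a complete probability space with a filtration $\{\mathcal F_t^0\}$, not necessarily completed. Let $W$ be an $H_3$-valued $Q$-Wiener process for this filtration, and hence for its usual augmentation, with $Q$ of trace class. The Hilbert--Schmidt operators from $Q^{1/2}H_3$ to $H_1$ form the space $\Lz$. We write $\Pred_0$ for the predictable sigma-algebra of $\{\mathcal F_t^0\}$ on $[0,T]\times\Omega$ and $\Pred$ for its $dt\otimes\Pp$-completion. For a separable Hilbert space $H$, put
\[
 \LP{H}=L^2([0,T]\times\Omega,\Pred,dt\otimes\Pp;H).
\]
Each class has a $\Pred_0$-measurable representative, and integrals are computed with such representatives. For $h\in\LP{H_1}$ and $\sigma\in\LP{\Lz}$, the two integrals on the left below have $\mathcal F_t^0$-measurable versions. The Cauchy--Schwarz inequality and the It\^o isometry \cite[Chapter~4]{DZ} give
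\begin{equation}\label{eq:ito}
 \E\norm{\int_0^th\,ds+\int_0^t\sigma\,dW}^2
 \leq2\,\E\int_0^t\bigl(T\norm h^2+\norm\sigma^2\bigr)\,ds,\qquad t\in[0,T].
\end{equation}

\subsection{Clarke nonsmooth analysis}

For a locally Lipschitz $J:Z\to\R$, let
\[
 J^\circ(z;h)=\limsup_{y\to z,\ \tau\downarrow0}\frac{J(y+\tau h)-J(y)}{\tau}.
\]
We need only that $J^\circ(z;\cdot)$ is finite, sublinear and continuous, and that $J^\circ$ is upper semicontinuous on $Z\times Z$ \cite[Proposition~2.1.1]{Cl}.

\subsection{A matrix lemma and the section theorem}

Let $\Delta_n$ be the set of probability vectors in $\R^n$. The first lemma is a case of von Neumann's minimax theorem. The function minimized in its proof goes back to Brown and von Neumann \cite{BN}.

\begin{lemma}\label{lem:matrix}
If a real $n\times n$ matrix $M$ satisfies $M_{ij}+M_{ji}\leq0$ for all $i,j$, then $M\mu\leq0$ componentwise for some $\mu\in\Delta_n$.
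\end{lemma}

\begin{proof}
Let $\mu$ minimize the $C^1$ function $\frac12|(M\mu)^+|^2$ on $\Delta_n$, where the positive part is taken componentwise, and put $r=(M\mu)^+$. Since $r\geq0$, the hypothesis gives $r^\top Mr\leq0$. If $r\neq0$, then $\nu=r/\sum_ir_i$ lies in $\Delta_n$, and differentiation in the direction $\nu-\mu$ gives the contradiction
\[
 0\leq r^\top M(\nu-\mu)=\frac{r^\top Mr}{\sum_ir_i}-|r|^2<0.\qedhere
\]
\end{proof}

The second lemma is the usual measurable section theorem; see \cite[Theorems~III.22 and~III.23]{CV}.

\begin{lemma}\label{lem:section}
Let $(E,\mathcal E,m)$ be a complete finite measure space, $Y$ a nonempty Polish space, and $G\in\mathcal E\otimes\B(Y)$. There is a measurable $v:E\to Y$ such that $v(e)\in G_e$ whenever the section $G_e=\{y:(e,y)\in G\}$ is nonempty.
\end{lemma}

\section{The SDVHVI and its assumptions}\label{sec:model}

For $e\in[0,T]\times\Omega$, $x\in H_1$ and $u,v\in K$, put
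\begin{align*}
 \Psi_{e,x}(u,v)={}&\pair{\Phi(e,x,u)-\lambda(e)}{v-u}+\varphi(e,u,v)-\varphi(e,u,u)\\
 &+J^\circ(\gamma u;\gamma(v-u))+F(v)-F(u).
\end{align*}
The \emph{frozen problem} at $(e,x)$ asks for
\begin{equation}\label{eq:frozen}
 u\in K\quad\text{such that}\quad\Psi_{e,x}(u,v)\geq0\quad\text{for all }v\in K.
\end{equation}

\begin{definition}
A \emph{mild solution} of \eqref{eq:system} is a pair $(x,u)\in\LP{H_1}\times\LP{H_2}$ having $\Pred_0$-measurable representatives with two properties. For almost every $e$, the point $u(e)$ solves the frozen problem at $(e,x(e))$. For each $t\in[0,T]$, almost surely,
\begin{equation}\label{eq:mild}
 x(t)=S(t)x_0+\int_0^tS(t-s)f(s,\omega,x(s),u(s))\,ds
 +\int_0^tS(t-s)g(s,\omega,x(s),u(s))\,dW(s),
\end{equation}
where $S$ is the semigroup generated by $A$.
\end{definition}

The following are Assumptions~3.2--3.5 of \cite{SZH}, with the growth bound on $\partial J$ deleted. Each inequality is required for all values of its variables unless we say otherwise.

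\begin{assumption}\label{ass:1}
The semigroup $S$ on $H_1$ is strongly continuous, and $x_0\in L^2(\Omega,\mathcal F_0^0;H_1)$. The maps $f$ and $g$, with values in $H_1$ and $\Lz$, are $\Pred_0\otimes\B(H_1)\otimes\B(H_2)$-measurable. The processes $f(\cdot,0,0)$ and $g(\cdot,0,0)$ are square integrable for $dt\otimes\Pp$, and, with $L_f,L_g>0$,
\begin{align*}
 \norm{f(e,x,u)-f(e,y,v)}&\leq L_f(\norm{x-y}+\norm{u-v}),\\
 \norm{g(e,x,u)-g(e,y,v)}&\leq L_g(\norm{x-y}+\norm{u-v}).
\end{align*}
\end{assumption}

\begin{assumption}\label{ass:2}
The $H_2$-valued maps $\lambda$ and $\Phi$ are measurable for $\Pred_0$ and $\Pred_0\otimes\B(H_1)\otimes\B(H_2)$, respectively, and $\Phi(e,\cdot,\cdot)$ is continuous. With $m_\Phi>0$ and $L_{\Phi x}\geq0$,
\begin{align}
 \pair{\Phi(e,x,u)-\Phi(e,x,v)}{u-v}&\geq m_\Phi\norm{u-v}^2,\label{eq:mon}\\
 \norm{\Phi(e,x,u)-\Phi(e,y,u)}&\leq L_{\Phi x}\norm{x-y}.\label{eq:xlip}
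\end{align}
\end{assumption}

\begin{assumption}\label{ass:3}
The real function $\varphi$ is $\Pred_0\otimes\B(K)\otimes\B(K)$-measurable, and each $\varphi(e,u,\cdot)$ is convex and lower semicontinuous on $K$. The function $F:H_2\to\R$ is convex and continuous, and $J:Z\to\R$ is locally Lipschitz. With $c_\varphi,c_J\geq0$,
\begin{gather}
 \varphi(e,u_1,v_2)-\varphi(e,u_1,v_1)+\varphi(e,u_2,v_1)-\varphi(e,u_2,v_2)
 \leq c_\varphi\norm{u_1-u_2}\norm{v_1-v_2},\label{eq:cross}\\
 J^\circ(z_1;z_2-z_1)+J^\circ(z_2;z_1-z_2)\leq c_J\norm{z_1-z_2}^2.\label{eq:J}
\end{gather}
\end{assumption}

\begin{assumption}\label{ass:4}
The number $\delta=m_\Phi-c_\varphi-c_J\norm\gamma^2$ is positive. There are $u_0\in K$ and a nonnegative $a\in\LP{\R}$ such that, for almost every $e$,
\begin{equation}\label{eq:ref}
 \Psi_{e,0}(u_0,v)\geq-a(e)\norm{v-u_0}\quad\text{for all }v\in K.
\end{equation}
\end{assumption}

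These assumptions are in force from now on. We first record what they say about $\Psi$.

\begin{proposition}\label{prop:Psi}
The function $\Psi$ is $\Pred_0\otimes\B(H_1)\otimes\B(K)\otimes\B(K)$-measurable. Each $\Psi_{e,x}(u,v)$ vanishes for $u=v$, is convex and lower semicontinuous in $v$, and is upper semicontinuous in $u$. Moreover,
\begin{equation}\label{eq:key}
 \Psi_{e,x}(u,v)+\Psi_{e,y}(v,u)\leq L_{\Phi x}\norm{x-y}\norm{u-v}-\delta\norm{u-v}^2.
\end{equation}
\end{proposition}

\begin{proof}
The qualitative assertions hold term by term, except for the upper semicontinuity of the $\varphi$ terms. Suppressing $e$, we obtain from \eqref{eq:cross} with $(u_1,u_2,v_1,v_2)=(w,u,w,v)$ that
\[
 \varphi(w,v)-\varphi(w,w)\leq\varphi(u,v)-\varphi(u,w)+c_\varphi\norm{w-u}\norm{w-v}.
\]
As $w\to u$ in $K$, the upper limit of the right-hand side is at most $\varphi(u,v)-\varphi(u,u)$, because $\varphi(u,\cdot)$ is lower semicontinuous.

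In \eqref{eq:key}, the terms with $\lambda$ and $F$ cancel. By \eqref{eq:cross} and \eqref{eq:J}, those with $\varphi$ and $J$ sum to at most $(c_\varphi+c_J\norm\gamma^2)\norm{u-v}^2$. By \eqref{eq:mon} and \eqref{eq:xlip}, the remaining term satisfies
\[
 \pair{\Phi(e,x,u)-\Phi(e,y,v)}{v-u}\leq L_{\Phi x}\norm{x-y}\norm{u-v}-m_\Phi\norm{u-v}^2.\qedhere
\]
\end{proof}

\section{Well-posedness of the equilibrium and of the coupled system}\label{sec:main}

We first solve a random equilibrium problem in $L^2$ of an arbitrary complete finite measure space. This yields the feedback $x\mapsto u$, which we then insert into \eqref{eq:mild}.

\subsection{Square-integrable solutions of a random equilibrium problem}

\begin{theorem}\label{thm:intersection}
Let $(E,\mathcal E,m)$ be a complete finite measure space, $\delta>0$, $u_0\in K$, and $0\leq b\in L^2(E)$. Let $(e,u,v)\mapsto B_e(u,v)\in\R$ be $\mathcal E\otimes\B(K)\otimes\B(K)$-measurable, and suppose that:
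\begin{enumerate}[label=\textup{(\roman*)}]
\item each $B_e(u,v)$ vanishes for $u=v$, is convex and lower semicontinuous in $v$, and is upper semicontinuous in $u$;
\item $B_e(u,v)+B_e(v,u)\leq-\delta\norm{u-v}^2$ for all $e,u,v$;
\item for almost every $e$, one has $B_e(u_0,v)\geq-b(e)(1+\norm{v-u_0})$ for all $v\in K$.
\end{enumerate}
Then there is a $K$-valued $u\in L^2(E;H_2)$ such that, for almost every $e$, one has $B_e(u(e),v)\geq0$ for all $v\in K$.
\end{theorem}

\begin{proof}
Let $\mathcal V$ be the set of all measurable maps $E\to K$. For $u,v\in\mathcal V$, write $B(v,u)$ for the measurable function $e\mapsto B_e(v(e),u(e))$. Put $\widetilde B_e(v,u)=B_e(v,u)+\frac\delta2\norm{u-v}^2$, and for $v\in\mathcal V$ and $0<\varepsilon\leq1$ define
\[
 C(v,\varepsilon)=\bigl\{u\in L^2(E;H_2):\ u\in K\text{ and }\widetilde B(v,u)\leq\varepsilon\text{ almost everywhere}\bigr\}.
\]

\emph{Step 1: these sets have a common point.}
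By (i) they are convex. They are also closed, since an $L^2$-convergent sequence has a subsequence that converges almost everywhere. Hence they are weakly closed.

Suppose that $u\in\mathcal V$ satisfies $\widetilde B(u_0,u)\leq1$ almost everywhere. By (iii), $d=\norm{u-u_0}$ satisfies $\frac\delta2d^2\leq1+b(1+d)$, so
\begin{equation}\label{eq:bound}
 \norm{u-u_0}\leq\max\{1,(2+4b)/\delta\}\quad\text{almost everywhere}.
\end{equation}
The right-hand side is in $L^2(E)$. Thus $C(u_0,1)$ is bounded, and therefore weakly compact.

It now suffices to show that $\bigcap_{i=1}^nC(v_i,\varepsilon)\neq\emptyset$ whenever $v_1=u_0$, $v_2,\dots,v_n\in\mathcal V$ and $0<\varepsilon\leq1$. By (ii), the measurable matrix $M_{ij}=\widetilde B(v_i,v_j)$ satisfies $M_{ij}+M_{ji}\leq0$. Enumerate the rational points of $\Delta_n$, and let $\mu(e)$ be the first one for which every component of $M(e)\mu(e)$ is at most $\varepsilon$. It exists by Lemma~\ref{lem:matrix} and density. It is measurable in $e$, being determined by countably many measurable conditions. Then $u=\sum_j\mu_jv_j$ belongs to $\mathcal V$, and by convexity
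\[
 \widetilde B(v_i,u)\leq\sum_jM_{ij}\mu_j\leq\varepsilon,\qquad i=1,\dots,n.
\]
The case $i=1$ and \eqref{eq:bound} show that $u\in L^2(E;H_2)$. So $u$ lies in the finite intersection.

\emph{Step 2: reversal of the arguments.}
Let $u\in\mathcal V$ represent a common point of all the sets $C(v,\varepsilon)$. For each $w\in\mathcal V$, letting $\varepsilon\to0$ along a sequence gives $B(w,u)\leq0$ almost everywhere. Given $v\in\mathcal V$, apply this to $w_k=u+(v-u)/k$, $k\geq1$. Almost everywhere, for all $k$,
\[
 0=B(w_k,w_k)\leq\bigl(1-\tfrac1k\bigr)B(w_k,u)+\tfrac1kB(w_k,v)\leq\tfrac1kB(w_k,v).
\]
Upper semicontinuity in the first variable now shows that, for each $v\in\mathcal V$,
\begin{equation}\label{eq:tested}
 B(u,v)\geq\limsup_{k\to\infty}B(w_k,v)\geq0\quad\text{almost everywhere}.
\end{equation}

\emph{Step 3: a common null set.}
Apply Lemma~\ref{lem:section} to $G=\{(e,y)\in E\times K:B_e(u(e),y)<0\}$. It gives $v\in\mathcal V$ with $B_e(u(e),v(e))<0$ whenever $G_e\neq\emptyset$. By \eqref{eq:tested}, $G_e$ is empty for almost every $e$.
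\end{proof}

\subsection{The equilibrium feedback and its predictability}

\begin{proposition}\label{prop:U}
For every $(e,x)$, problem \eqref{eq:frozen} has exactly one solution $U(e,x)$, and
\begin{equation}\label{eq:Ulip}
 \norm{U(e,x)-U(e,y)}\leq\kappa\norm{x-y},\qquad\kappa=L_{\Phi x}/\delta.
\end{equation}
If $X\in\LP{H_1}$, then the process $\mathcal UX:e\mapsto U(e,X(e))$ belongs to $\LP{H_2}$.
\end{proposition}

\begin{proof}
If $u$ and $v$ solve the frozen problems at $(e,x)$ and $(e,y)$, the left-hand side of \eqref{eq:key} is nonnegative. Hence $\norm{u-v}\leq\kappa\norm{x-y}$, which gives uniqueness and \eqref{eq:Ulip}.

Fix $(e,x)$. By lower semicontinuity, there is $r\in(0,1]$ with $\Psi_{e,x}(u_0,v)\geq-1$ for all $v\in K$ such that $\norm{v-u_0}\leq r$. For all other $v\in K$, convexity on the segment $[u_0,v]$ gives $\Psi_{e,x}(u_0,v)\geq-\norm{v-u_0}/r$. By Proposition~\ref{prop:Psi}, Theorem~\ref{thm:intersection} therefore applies on a one-point probability space, with $b=1/r$. Thus $U(e,x)$ exists.

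Now apply the same theorem on $([0,T]\times\Omega,\Pred,dt\otimes\Pp)$ to $B_e=\Psi_{e,X(e)}$. By \eqref{eq:xlip} and \eqref{eq:ref}, condition (iii) holds with $b=a+L_{\Phi x}\norm X$. The resulting element of $\LP{H_2}$ equals $\mathcal UX$ almost everywhere, by uniqueness. Since $\Pred$ is complete, $\mathcal UX\in\LP{H_2}$.
\end{proof}

\subsection{Reduction to a fixed point and coupled well-posedness}

What remains is the standard argument for Lipschitz stochastic evolution equations; compare \cite[Chapter~7]{DZ} and \cite[Subsection~4.3]{SZH}. Put $M_T=\sup_{0\leq t\leq T}\norm{S(t)}$.

\begin{lemma}\label{lem:conv}
For $h\in\LP{H_1}$ and $\sigma\in\LP{\Lz}$, the process
\[
 Y(t)=S(t)x_0+\int_0^tS(t-s)h(s)\,ds+\int_0^tS(t-s)\sigma(s)\,dW(s)
\]
has a $\Pred_0$-measurable modification, which belongs to $\LP{H_1}$.
\end{lemma}

\begin{proof}
The operators $R_t(s)=\mathbf 1_{\{s<t\}}S(t-s)$ are bounded by $M_T$, and $R_{t'}(s)\to R_t(s)$ strongly as $t'\to t\neq s$. Dominated convergence along an orthonormal basis gives $R_{t'}(s)\sigma(s)\to R_t(s)\sigma(s)$ in $\Lz$. By \eqref{eq:ito} and dominated convergence, $Y:[0,T]\to L^2(\Omega;H_1)$ is continuous, hence bounded and uniformly continuous.

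Take $\mathcal F_t^0$-measurable versions of the $Y(t)$. For sufficiently fine partitions $(t_k^n)_k$, the $\Pred_0$-measurable processes
\[
 Y_n=Y(0)\mathbf 1_{\{0\}}+\sum_kY(t_k^n)\mathbf 1_{(t_k^n,t_{k+1}^n]}
\]
satisfy $\sup_t\E\norm{Y_n(t)-Y(t)}^2\leq2^{-n}$. So $Y_n(t)\to Y(t)$ almost surely for each $t$. The pointwise limit of $Y_n$, set to zero where it does not exist, is the required modification.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, system \eqref{eq:system} has exactly one mild solution $(x,u)\in\LP{H_1}\times\LP{H_2}$. Its second component is the class of $(t,\omega)\mapsto U(t,\omega,x(t,\omega))$.
\end{theorem}

\begin{proof}
Let $X\in\mathcal X:=\LP{H_1}$. By Proposition~\ref{prop:U} and Assumption~\ref{ass:1}, the processes $h=f(\cdot,X,\mathcal UX)$ and $\sigma=g(\cdot,X,\mathcal UX)$ are $\Pred$-measurable and square integrable. Let $\mathcal TX\in\mathcal X$ be the process given by Lemma~\ref{lem:conv}. By Fubini's theorem, its class does not depend on the measurable modification chosen. From \eqref{eq:ito} and \eqref{eq:Ulip},
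\[
 \E\norm{\mathcal TX(t)-\mathcal TX'(t)}^2\leq c\int_0^t\E\norm{X(s)-X'(s)}^2ds,
 \qquad c=2M_T^2(1+\kappa)^2(TL_f^2+L_g^2).
\]
Give $\mathcal X$ the equivalent norm $\norm X_*^2=\int_0^T\exp(-2ct)\,\E\norm{X(t)}^2dt$. Multiplying the last inequality by $\exp(-2ct)$ and integrating yields $\norm{\mathcal TX-\mathcal TX'}_*^2\leq\frac12\norm{X-X'}_*^2$. Hence $\mathcal T$ has a unique fixed point $x_*$.

Let $x$ be the $\Pred_0$-measurable modification defining $\mathcal Tx_*$, and let $u$ be a $K$-valued $\Pred_0$-measurable representative of $\mathcal Ux_*$. Since $x=x_*$ almost everywhere, $u(e)=U(e,x(e))$ for almost every $e$. For the same reason, replacing $x_*$ by $x$ leaves the integrals at each time unchanged almost surely. Thus \eqref{eq:mild} holds for each $t$, and $(x,u)$ is a mild solution.

Conversely, any mild solution $(\tilde x,\tilde u)$ has $\tilde u=\mathcal U\tilde x$ almost everywhere, by uniqueness for \eqref{eq:frozen}. Then \eqref{eq:mild} gives $\mathcal T\tilde x=\tilde x$, so $(\tilde x,\tilde u)=(x,u)$ as classes.
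\end{proof}

\begin{remark}\label{rem:continuous}
Lemma~\ref{lem:section} was used only in Step~3 of Theorem~\ref{thm:intersection}, after the square-integrable process $u$ had been constructed. If $\varphi(e,u,\cdot)$ is continuous, so is $\Psi_{e,x}(u,\cdot)$. Step~3 then follows by applying \eqref{eq:tested} to the constants in a countable dense subset of $K$, and no selection or projection theorem is needed. This covers the thermoelastic contact model of \cite[Section~5]{SZH}, whose friction functional is continuous in the test displacement.
\end{remark}

\begin{remark}\label{rem:borel}
Theorem~4.10 of \cite{SZH} also assumes that $([0,T]\times\Omega,\Pred_0)$ is a standard Borel space. With the usual definition \cite[Section~12]{Ke}, this forces $Q=0$. Indeed, the measurable slices $\{0\}\times\Omega$ and $\{T\}\times\Omega$ would be standard Borel. They carry the sigma-algebras $\mathcal F_0^0$ and $\mathcal F_{T-}^0=\sigma(\bigcup_{s<T}\mathcal F_s^0)$. A measurable bijection between standard Borel spaces has a measurable inverse \cite[Corollary~15.2]{Ke}. Applied to the identity of $\Omega$, this gives $\mathcal F_{T-}^0=\mathcal F_0^0$. Then $W(T/2)$ is both $\mathcal F_0^0$-measurable and independent of $\mathcal F_0^0$, so $Q=0$.

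One could weaken the hypothesis by identifying the points that $\Pred_0$ does not separate. Theorem~\ref{thm:main} needs neither form. In particular, the appeal to this hypothesis in the proof of the contact result \cite[Theorem~5.1]{SZH} can be dropped.
\end{remark}

\section{Conclusions}\label{sec:end}

We proved the main theorem of \cite{SZH}, with the same notion of solution and under fewer hypotheses, by applying Minty's method in the space of predictable processes. Measurability of the equilibrium is checked only for finite convex combinations, and weak compactness in $L^2$ does the rest. The joint $\Pred_0\otimes\B(H_1)$-measurability of $U$, an intermediate result in \cite{SZH}, is neither used nor claimed here, because the evolution equation sees only the class of $U(\cdot,x(\cdot))$.

\end{document}
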